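# The Weight of History in PINQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** PINQ charges for a query by walking back through the history of the queried table. Featherweight PINQ (Ebadi and Sands, 2015) replaces that history by one scaling factor per table, but restricts partitioning in order to do so. We determine how much history is needed when the restriction is lifted. Consider programs of $N$ commands over a fixed number $k\ge2$ of table variables and a cursor for stepping through partitions. Assume that stabilities are at most $2^L$ and that each query parameter is at least $2^{-L}$ times the budget. To enforce pure differential privacy while charging at most $2^\lambda$ times what PINQ charges, where $1\le\lambda\le L$,

$$\min\Big\{(N/\lambda)^{\frac{k-1}{k+1}},\ (L/\lambda)^{\frac{k-1}{2}}\Big\}$$

bits of stored state are necessary and sufficient, up to factors and additive terms polylogarithmic in $NL$. With $O(\log N)$ variables, any constant overcharge requires $\Omega(N/\log N)$ bits, even for programs made of partitions, disjoint unions and a single count.

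## 1 Introduction

A randomised computation is $B$-differentially private if adding or removing one input record changes the probability of each outcome by a factor of at most $e^B$ [7]. McSherry's PINQ [15] enforces this property for programs written by untrusted analysts. A program transforms protected tables and asks noisy queries about them, and the system refuses any query that would overdraw the budget $B$.

To work out what a query costs, PINQ records how each table was derived. This record can grow with every operation, even when the program holds only a few tables at a time.

**History-free accounting.** In Featherweight PINQ [9], Ebadi and Sands dispense with the record. Each table variable carries a *scaling factor* $s$, and an $\varepsilon$-private query on it costs $s\varepsilon$. They prove that every client of this system is differentially private. In their model, a table can be partitioned only as part of a single parallel query. They remark that PINQ's general partition seems out of reach of such "history-free" bookkeeping, and leave the general case open.

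One might hope that a few more numbers per table would be enough, at least if we accept paying a constant factor more than PINQ. In this paper we show how far any such improvement can go. We call the component that grants or refuses queries the *accountant*, and we measure the memory it keeps between commands.

- **History is necessary.** For fixed $k\ge 2$, staying within a constant factor of PINQ's charges over $N$ commands takes $\Omega(N^{(k-1)/(k+1)})$ bits, provided query parameters may be as small as $2^{-N}B$. In that setting an accountant with $N^{o(1)}$ bits overcharges by a factor $2^{N^{1-o(1)}}$. This holds even if it is randomised and may read the tables and the code of every transformation (Theorem 1).
- **With logarithmically many variables, nearly linear memory is necessary.** Here the hard programs need neither large stabilities nor tiny query parameters (Theorem 2).
- **With a fixed number of variables, most of the history can be discarded.** A deterministic accountant matches Theorem 1 up to polylogarithmic factors. The match holds jointly in the program length, the range of the parameters and the overcharge, for overcharge at least 2 (Theorem 3).

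The difficulty comes from putting parts back together. For programs that never combine two tables, $O(k)$ numbers give PINQ's charges exactly, however adaptively the parts are queried (Proposition 1).

## 2 Partitions in PINQ

Listing 1 shows the pattern that matters. The tables `u` and `v` start empty. The call `SelectMany(n, ...)` produces at most `n` records from each record, so it has stability `n`.

```
var parts = data.Partition(keys, r => r.region);
foreach (var z in keys) {
   u = u.Concat(parts[z].SelectMany(a[z], r => r.visits));
   v = v.Concat(parts[z].SelectMany(b[z], r => r.orders));
}
u.NoisyCount(e1);  v.NoisyCount(e2);
```
*Listing 1. Parts recombined into two tables.*

A record lies in only one part, so the two counts together cost $\max_z(a_ze_1+b_ze_2)$. When the loop ends, the accountant does not yet know $e_1$ and $e_2$. To price them it needs the upper-right convex hull of the points $(a_z,b_z)$. Scaling factors for `u` and `v` retain at best a bounding box.

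After one loop, the box loses only a factor of two. However, the program may now combine `u` and `v`, partition the result, and start again. The losses then multiply, so a long program forces each hull to be stored accurately. On the other hand, a complicated hull takes many commands to build. Our exponent is the balance between these two effects.

## 3 Idealised Program

We keep the abstract client of [9] and add general partitioning. Tables are finite sets of records, $\ominus$ denotes symmetric difference, and $\log$ is to base 2.

There are $k$ *table variables* $x_1,\dots,x_k$ and a *cursor*, which consists of two further variables $\mathit{rest}$ and $\mathit{part}$. Let $V$ be the set of all $k+2$ variables. Initially $x_1$ holds the input and the others are empty.

**Assignment.** The command $x_i:=F(\dots)$ may read any variables. As in [9], $F$ comes with a correct stability vector $(c_j)_{j\in V}$ of natural numbers. This means that if each argument $j$ changes by $\Delta_j$ records, then the result changes by at most $\sum_jc_j\Delta_j$ records.

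**Partition.** The command $\mathsf{open}(x_i)$ copies $x_i$ to $\mathit{rest}$ and empties $\mathit{part}$. The command $\mathsf{next}(f)$ removes from $\mathit{rest}$ the records that satisfy the predicate $f$, and makes them the new value of $\mathit{part}$. Together they model the loop of Listing 1. A part can be saved in a table variable and later queried, combined or partitioned again.

**Query.** The command $\mathsf{query}(j,Q,\varepsilon)$ applies an $\varepsilon$-differentially private primitive $Q$ with discrete output to the variable $j\in V$. The parallel query of [9], taken as a whole, is one such primitive. A refused query returns $\bot$ and is not executed.

**Definition 1 (Client program).** A client chooses each command as a function of the answers received so far. It has *length* $N$ if it issues at most $N$ commands. It has *precision* $L$ if all its stabilities are at most $2^L$ and all its query parameters lie in $[2^{-L}B,\,B]$.

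**Remark: Parameters.** We fix $B>0$ and take $N,L\ge2$. The accountant knows $k,N,L$ and $B$ in advance, and has to work only for clients with these parameters.

## 4 The Protected System

We first describe what PINQ charges, and then the accountants that we compare with it.

### 4.1 The Price of a Program

PINQ passes each charge backwards from the queried table to the input. A transformation multiplies the charge by its stability, and a partition passes on the largest total among its parts [15]. We express this with weight vectors $w\in\mathbb R_{\ge0}^V$. The weight $w_j$ is the future cost of one differing record in variable $j$, and we write $w_i$ for the weight of $x_i$.

**Definition 2 (Price).** A command $c$ maps the weights $w$ after it to the weights $w'=\varphi_c(w)$ before it, as in Table 1. Weights that are not mentioned are unchanged. For a sequence of commands $\sigma=\sigma_1\cdots\sigma_n$, put

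$$\varphi_\sigma=\varphi_{\sigma_1}\circ\dots\circ\varphi_{\sigma_n},\qquad \mathrm{price}(\sigma)=\varphi_\sigma(0)_1 .$$

| Command | Weights before the command |
|---|---|
| $x_i:=F(\dots)$ | $w'_i=c_iw_i$, and $w'_j=w_j+c_jw_i$ for every other variable $j$ |
| $\mathsf{open}(x_i)$ | $w'_i=w_i+w_{\mathit{rest}}$, and $w'_{\mathit{rest}}=w'_{\mathit{part}}=0$ |
| $\mathsf{next}(f)$ | $w'_{\mathit{rest}}=\max(w_{\mathit{rest}},w_{\mathit{part}})$, and $w'_{\mathit{part}}=0$ |
| $\mathsf{query}(j,Q,\varepsilon)$ | $w'_j=w_j+\varepsilon$ |

*Table 1. Weight maps.*

Without $\mathsf{next}$, the price is the sum of the charges $s\varepsilon$ made by Featherweight PINQ.

### 4.2 Accountants

**Definition 3 (Accountant).** An accountant sees each command before it is executed, and updates its state. For a query, it decides whether to answer before the query's noise is drawn.

1. It *uses $S$ bits* if it has at most $2^S$ possible states between commands.
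2. It is *sound* if, for every client, the sequence of answers (including $\bot$) is $B$-differentially private.
3. It has *overcharge at most $\alpha$* if it answers whenever the commands executed so far, followed by the pending query, have price at most $B/\alpha$.

An accountant may use unlimited computation within a step. It may also consult a random tape, the step number and the current tables free of charge. It cannot alter the tables or reread earlier commands.

The next two lemmas relate price to privacy. The first is the usual justification of PINQ's rule (compare [9, 15, 19]), adapted to our commands.

**Lemma 1.** *A deterministic accountant that ignores the tables, and answers only when the resulting price is at most $B$, is sound.*

*Proof.* Fix neighbouring inputs, and a sequence of answers that is possible on one of them. It determines the commands and the accountant's decisions, identically for both inputs. Let $\sigma_1\cdots\sigma_n$ be the executed commands. Their price is at most $B$, since commands after the last answered query map $0$ to $0$.

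Let $w^t=\varphi_{\sigma_{t+1}\cdots\sigma_n}(0)$. Let $\Delta^t_j=|T_j\ominus T'_j|$, where $T_j$ and $T_j'$ are the two values of variable $j$ after $t$ commands. The quantity $\langle w^t,\Delta^t\rangle$ starts at the price and ends at $0$.

An assignment does not increase this quantity, by stability, and $\mathsf{open}$ leaves it unchanged. A $\mathsf{next}$ does not increase it, because $\Delta^t_{\mathit{rest}}+\Delta^t_{\mathit{part}}=\Delta^{t-1}_{\mathit{rest}}$. A query on $j$ decreases it by $\varepsilon\Delta^t_j$. By group privacy, $\varepsilon\Delta^t_j$ bounds the natural logarithm of the ratio between the two probabilities of that query's answer. The product of these ratios is therefore at most $e^B$. ∎

For the converse we use concrete transformations. Let a record be a pair $(\pi,\mathit{tag})$, where $\pi\in\{0,1\}^N$ and $\mathit{tag}$ is a finite list. A *canonical program* is a fixed sequence of commands of the following form.

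- Every assignment computes a disjoint union of copies,
$$\textstyle\sum_jc_j\cdot T_j=\{(\pi,\ \mathit{tag}\cdot(j,i)) : j\in V,\ (\pi,\mathit{tag})\in T_j,\ 1\le i\le c_j\},$$
which has stability $(c_j)$.
- A $\mathsf{next}$ in position $t$ selects the records with $\pi_t=1$.
- The last command is the only query. It is a noisy count of a table $T$, which returns $v\in\mathbb Z$ with probability proportional to $e^{-\varepsilon|v-|T||}$.

**Lemma 2.** *On the empty input, a sound accountant refuses, with probability one, the query of any canonical program whose price exceeds $B$.*

*Proof.* Define $w^t$ as above. Consider the input with one record $(\pi,[\,])$, where $\pi_t=1$ exactly when $w^t_{\mathit{part}}>w^t_{\mathit{rest}}$. All derived records carry $\pi$, so each $\mathsf{next}$ sends all records of $\mathit{rest}$ to the cursor variable of larger weight. Hence $\sum_jw^t_j|T_j|$ is constant up to the query. The queried table therefore has a size $n$ with $\varepsilon n$ equal to the price. On the empty input it has size $0$.

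Let $p_0$ and $p_1$ be the probabilities of answering on the empty input and the one-record input. Privacy for the outcomes $0$ and $n$ gives $p_0\le e^{B-\varepsilon n}p_1$ and $p_1\le e^{B-\varepsilon n}p_0$. Since $\varepsilon n>B$, we get $p_0=0$. ∎

## 5 Memory Bounds for PINQ

Throughout, we write $\lambda=\log\alpha$ and

$$\Phi_k(x,y)=\min\big\{x^{\frac{k-1}{k+1}},\ y^{\frac{k-1}{2}}\big\}.$$

### 5.1 What Must Be Remembered

The hard programs repeat the pattern of Listing 1. Each loop uses a subset of a family of points in which every point stands out in some direction.

**Definition 4 (Exposed family).** Let $\rho>1$. An *$(m,\rho,\Gamma)$-family* consists of an index set $Z$ of size $m$ and vectors $a_*$, $a_z$, $q_z\in\mathbb N^k$ for $z\in Z$, with entries at most $\Gamma$. For all distinct $z,z'\in Z$ they must satisfy

$$\langle a_*,q_z\rangle=1,\qquad \rho\cdot\max\{1,\langle a_{z'},q_z\rangle\}\ \le\ \langle a_z,q_z\rangle\ \le\ \Gamma .$$

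An accountant with far fewer than $m$ bits cannot remember which points were absent from a loop. To be sound it must act as though they were present, and this costs a factor $\rho$ in most loops.

**Lemma 3.** *Suppose that an $(m,\rho,\Gamma)$-family exists, and that an integer $b\ge1$ satisfies*

$$\rho^{\lceil b/2\rceil}>\alpha\ge 1,\qquad b\big((m+1)(k+1)+1\big)<N,\qquad \Gamma^{2b}\le2^L .$$

*Then every sound accountant with overcharge at most $\alpha$ uses at least $m/8$ bits.*

Taking the points on a paraboloid gives the main lower bound. Taking them from an error-correcting code gives the second.

**Theorem 1.** *For every $k\ge2$ there is $c_k>0$ such that, for all $N,L,\alpha\ge2$, a sound accountant with $S$ bits and overcharge at most $\alpha$ satisfies*

$$S+1\ \ge\ c_k\,\Phi_k\!\Big(\frac N\lambda,\ \frac{L}{\lambda\log L}\Big).$$

**Theorem 2.** *For every $\alpha\ge2$ there is $C$ such that the following holds for all large $N$. If $k\ge C\log N$ and $L\ge C\log\log N$, then every sound accountant with overcharge at most $\alpha$ uses at least $N/(C\log N)$ bits. This is so even if clients are restricted to canonical programs with all stabilities $0$ or $1$.*

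The proofs are in Appendix A. They require only that an affordable query be answered with probability at least $1/2$.

### 5.2 What May Be Forgotten

The matching accountant stores approximations to the maps $\varphi_\sigma$ for a few stretches $\sigma$ of the history. Each coordinate of such a map is a maximum of affine functions, so it can be thinned out by a standard geometric method. The work lies in controlling the errors when the approximate maps are composed. Three observations do this.

1. Errors in the cost already incurred add up across stretches, rather than multiply. That cost can therefore be stored coarsely.
2. The stretches can be chosen so that the cursor weights have only the coefficients $0$ and $1$. The geometry then takes place in dimension $k$.
3. If the coefficients $0$ and $1$ are kept exact, a small relative error in the others only raises the price to a power slightly above $1$. This yields the bound in terms of $L$.

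**Theorem 3.** *For every $k\ge1$ there is $C_k$ such that, for all $N,L\ge2$ and $2\le\alpha\le2^L$, some sound accountant with overcharge at most $\alpha$ uses at most*

$$C_k\Big(1+\Phi_k\!\Big(\frac N\lambda,\ \frac{L\log N}{\lambda}\Big)\Big)\log^4(NL)$$

*bits. It is deterministic, and looks only at the kinds of commands, their variable names, their stabilities and their query parameters.*

The proof is in Appendix B. Theorems 1 and 3 together give the trade-off.

**Corollary 1.** *Fix $k\ge2$ and let $2\le\alpha\le2^L$. Let $S$ be the least memory of a sound accountant with overcharge at most $\alpha$. Then $1+S$ and $1+\Phi_k(N/\lambda,L/\lambda)$ agree up to a factor polylogarithmic in $NL$.*

For constant $\alpha$ and $L=N$, two table variables need about $N^{1/3}$ bits, three need about $N^{1/2}$, and four need about $N^{3/5}$. For constant $\alpha$, fixed $k$ and $L=\Theta(\log N)$, the memory lies between $\Omega((\log N/\log\log N)^{(k-1)/2})$ and $O((\log N)^{k+3})$.

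## 6 Related Work

The question and the style of modelling come from Ebadi and Sands [9], and the pricing rule is McSherry's [15]. Ebadi, Antignac and Sands [8] study sampling and partitioning in PINQ. Ektelo [19] supports partitions with a proof of privacy, and keeps a graph of the transformations performed. Personalised budgets [10] take another route, tracking the provenance of individual records. We know of no earlier lower bound on the memory needed to approximate PINQ's charges. Nor do we know an earlier accountant for recombined partitions with sublinear memory and constant overcharge.

Dinur et al. [5] and Epasto, Lyu and Manurangsi [11] prove space lower bounds for private algorithms that process a stream of sensitive data. Our stream is the public program, and our hard executions run on the empty database. Yang et al. [17] ask how much dependence an accountant must retain when analysing a particular feedback mechanism. They study specific summaries of conditional distributions, whereas we bound the size of an arbitrary state.

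Several of our tools are borrowed. For a single loop, Lemma 3 is the entropy argument for the indexing problem of one-way communication [14]. Encoding a set by the vertices of a convex body is classical in metric entropy [3, 6]. Nearly orthogonal vectors are used for streaming lower bounds on geometric extent by Agarwal and Sharathkumar [2].

Our accountant uses the kernels of Agarwal, Har-Peled and Varadarajan [1], with the size bound of [4, 18], inside the merging scheme of Bentley and Saxe [13]. In the usual application summaries are merged by union, errors accumulate only with the depth of merging, and polylogarithmic memory suffices. Here summaries are merged by composition, so errors multiply across the whole history, as in approximate dynamic programming [12]. Theorem 1 shows that no representation avoids this.

## 7 Limitation and Extension

**Scope of the bounds.** For fixed $k$, the polynomial lower bound uses very large scaling factors and correspondingly small query parameters. Theorem 3 shows that this is unavoidable. We count only the state kept between commands, and make no claim about running time or temporary space. Lemma 2 relies on pure differential privacy, and we have not determined the trade-off for approximate privacy. Systems that enforce privacy by dropping records or changing the noise fall outside Definition 3.

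**Counting variables.** The exact exponent depends on our convention that the cursor is separate from the $k$ table variables. Suppose instead that a program has $K\ge4$ interchangeable variables and a command that splits one of them into two. Up to a constant factor in length, such programs can express ours with $k=K-2$, and can be expressed by ours with $k=K$. Their exponent is therefore $1-2/K+O(K^{-2})$, but we do not determine it exactly.

**Programs without recombination.** The discussion in [9] singles out adaptive queries on parts. That feature alone needs little more than scaling factors. The following is an instance of tree contraction [16].

**Proposition 1.** *If every assignment reads at most one variable, the price can be maintained exactly by a tree with $O(k)$ nodes, labelled with $O(k)$ real numbers.*

*Proof.* We represent $w\mapsto\varphi_\sigma(w)_1$ by a formula in which each variable occurs at most once. Its inner nodes are binary $+$ and $\max$. Each edge, including one above the root, applies a function $t\mapsto\max(at+b,c)$ with $a,b,c\ge0$. Initially the formula is $w_1$.

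A new command substitutes the right-hand sides of Table 1 for the variables. Under the hypothesis, no variable occurs in two right-hand sides, so each variable still occurs at most once. The edge functions are closed under composition, adding a constant, and taking the maximum with a constant. We can therefore absorb constant subformulas and merge consecutive edges. What remains is a constant, or a binary tree with at most $k+2$ leaves. Its value at $w=0$ is the price. ∎

## 8 Conclusion

Ebadi and Sands suspected that history-free bookkeeping would not extend to PINQ's general partition. We have proved this for programs that recombine parts, even when a large overcharge is allowed. For every fixed number of table variables, we have also determined the trade-off between stored history and overcharge under pure differential privacy, up to polylogarithmic factors.

## A Proofs of Lemma 3 and Theorems 1 and 2

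### A.1 Proof of Lemma 3

**The programs.** For $A\subseteq Z$, let $W_A$ be the following sequence of canonical commands.

1. Issue $\mathsf{open}(x_1)$, and then $x_i:=\emptyset$ for $i=1,\dots,k$.
2. For each $y\in Z$ in a fixed order, issue $\mathsf{next}$, and then $x_i:=x_i+a(i)\cdot\mathit{part}$ for $i=1,\dots,k$. Here $a(i)$ is the $i$th entry of $a_y$ if $y\in A$, and of $a_*$ otherwise.

For $z\in Z$, let $R_z$ be the command $x_1:=\sum_iq_z(i)\cdot x_i$. A *block* $W_AR_z$ has $(m+1)(k+1)+1$ commands.

Let $e_1$ be the weight vector that is $1$ on $x_1$ and $0$ elsewhere. We pass it backwards through a block. The command $R_z$ puts the weights $q_z$ on the table variables. Step 2 leaves these unchanged, and gives $\mathit{rest}$ the largest of the numbers $\langle a,q_z\rangle$ over the vectors $a$ used in the loop. Call this maximum $g(A,z)$. Step 1 then produces $g(A,z)e_1$. By Definition 4,

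$$1\le g(A,z)\le\Gamma,\qquad g(A',z)\ge\rho\,g(A,z)\quad\text{whenever } z\in A'\setminus A. \tag{1}$$

Blocks act homogeneously on weights. So the program $W_{A_1}R_{z_1}\cdots W_{A_b}R_{z_b}$, followed by a count of $x_1$ with parameter $\varepsilon$, has price $\varepsilon\prod_tg(A_t,z_t)$.

Draw the pairs $(A_t,z_t)$ independently and uniformly from those with $z_t\notin A_t$, and set

$$\varepsilon=\frac{B}{\alpha\prod_tg(A_t,z_t)}.$$

This random program has price $B/\alpha$ and at most $N$ commands. Since $\alpha<\rho^b\le\Gamma^b$, we have $2^{-L}B\le\Gamma^{-2b}B\le\varepsilon\le B$. All stabilities are at most $\Gamma$, so the program has precision $L$.

**Fixing the randomness.** Run the accountant on the empty input, so that all tables remain empty. There are finitely many programs made of $b$ blocks and a count with one of the above values of $\varepsilon$. By Lemma 2, for almost every random tape the accountant refuses all of those whose price exceeds $B$. Among these tapes, fix one on which the random program is answered with probability at least $1/2$. The accountant is now deterministic. Suppose, for a contradiction, that it uses $S<m/8$ bits.

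**Most blocks can be replaced.** Condition on the first $t-1$ blocks. Let $\tau(A)$ be the state reached if $W_A$ is issued next. Let $U(A)$ be the union of all sets $A'$ with $\tau(A')=\tau(A)$. Call block $t$ *replaceable* if $z_t\in U(A_t)$.

Let $A$ be a uniformly random subset of $Z$. The set $U(A)$ is determined by $\tau(A)$ and contains $A$. In terms of Shannon entropy,

$$m=H(A)=H(\tau(A))+H(A\mid\tau(A))\le S+\mathbb E\,|U(A)| .$$

An independent uniform $z\in Z$ therefore lies outside $U(A)$ with probability at most $S/m$. The pair $(A_t,z_t)$ is distributed as $(A,z)$ conditioned on $z\notin A$, which is an event of probability $1/2$. So block $t$ fails to be replaceable with probability at most $2S/m$.

By Markov's inequality, more than $b/2$ blocks fail with probability at most $4S/m<1/2$. Hence some answered program has at least $\lceil b/2\rceil$ replaceable blocks.

**The contradiction.** In each replaceable block of this program, replace $A_t$ by a set $A'_t$ that contains $z_t$ and leads to the same state. Keep every $R_{z_t}$ and the final query unchanged. By induction on $t$, the accountant is in the same state as before at the end of every block. It therefore answers the query. By (1), however, the new price is at least $\rho^{\lceil b/2\rceil}B/\alpha>B$. This contradicts the choice of the tape. ∎

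### A.2 Proof of Theorem 1

Let $r\ge2$ be an integer, and put $M=(k-1)r^2$ and $Z=\{0,\dots,r-1\}^{k-1}$. Define

$$a_z=(z,\ M-\|z\|_2^2),\qquad q_z=(2z,\ 1),\qquad a_*=(0,\dots,0,1).$$

Then

$$\langle a_{z'},q_z\rangle=M+\|z\|_2^2-\|z-z'\|_2^2 .$$

For $z'=z$ this lies in $[4,2M]$, and for $z'\ne z$ it is smaller by at least $1$. We thus have an $(m,\rho,\Gamma)$-family with $m=r^{k-1}$, $\Gamma=2M$ and $\rho=1+1/\Gamma$.

Take $b=\lceil4\Gamma\lambda\rceil$. Since $1+x\ge2^x$ on $[0,1]$, we have $\rho^{b/2}\ge2^{2\lambda}>\alpha$. The other two conditions of Lemma 3 hold as soon as

$$C\lambda r^{k+1}\le N\qquad\text{and}\qquad C\lambda r^2\log r\le L,$$

where $C$ depends only on $k$. For a small enough $c=c(k)\in(0,1]$, put

$$r=\Big\lfloor c\cdot\min\Big\{(N/\lambda)^{\frac1{k+1}},\ \big(L/(\lambda\log L)\big)^{\frac12}\Big\}\Big\rfloor .$$

If $r\ge2$, both conditions hold, using $r\le L$ for the second. Lemma 3 then gives $S\ge r^{k-1}/8$, which is the claimed bound. If $r<2$, the value of $\Phi_k$ in the theorem is at most $(2/c)^{k-1}$, and the claim holds for small enough $c_k$. ∎

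### A.3 Proof of Theorem 2

Rounding $\alpha$ up, we may assume that it is an integer. For $m\ge2$, let $s=\lceil2\log m\rceil$ and $n=\alpha s$. Two independent uniform words of length $n$ over $6\alpha$ letters agree in at least $s$ positions with probability at most

$$\binom ns(6\alpha)^{-s}\le(e/6)^s<m^{-2}.$$

By a union bound there is a set $Z$ of $m$ words, any two of which agree in at most $s-1$ positions.

Use $6\alpha n$ of the table variables, indexed by pairs (position, letter), and leave any others untouched. Let $a_z=q_z$ be the indicator vector of the word $z$. Let $a_*$ be the indicator vector of all pairs with position $1$. This is an $(m,\rho,\Gamma)$-family with entries $0$ and $1$, where $\Gamma=n$ and $\rho=n/(s-1)>\alpha$.

Apply Lemma 3 to these variables with $b=1$. It needs $O(\log m)$ variables, $O(m\log m)$ commands and precision $2\log n$, with constants depending on $\alpha$. We may therefore take $m=\Theta(N/\log N)$. ∎

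## B Proof of Theorem 3

Constants in this appendix may depend on $k$. We measure query parameters and prices in units of $2^{-L}B$. The budget is then $2^L$, and every query has $1\le\varepsilon\le2^L$.

For $0<\xi\le1$, let $\lceil x\rceil_\xi$ be $x$ rounded up to $1+\lceil\log(1/\xi)\rceil$ significant binary digits. This rounding fixes $0$ and $1$, and increases $x$ by a factor of at most $1+\xi$. It takes $O(1/\xi)$ values on any interval $[y,2y]$.

### B.1 Tariffs

Give the maps of Table 1 an extra argument $u\ge0$, by writing $w_j+\varepsilon u$ in the rule for queries. Compose maps by $(\varphi\psi)(w,u)=\varphi(\psi(w,u),u)$. Then $\mathrm{price}(\sigma)=\varphi_\sigma(0,1)_1$.

A *tariff* is a map in which each coordinate is given as a maximum of finitely many *terms* $\langle v,w\rangle+su$, where

$$v_j\in\{0,1\}\cup[2,\infty)\ \text{ for all } j\in V,\qquad s\in\{0\}\cup[1,\infty).$$

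Every command is a tariff. The composite $\varphi\psi$ of two tariffs is a tariff. Its terms arise by taking a term of $\varphi$ and substituting, for each $w_j$, a term of coordinate $j$ of $\psi$. Tariffs are monotone and positively homogeneous in $(w,u)$.

For $\beta,\kappa,p\ge1$, we say that $\psi$ is a *$(\beta,\kappa,p)$-approximation* of $\varphi$ if, for all $w,u\ge0$,

$$\varphi(w,u)\le\psi(w,u)\qquad\text{and}\qquad\psi(w^p,u^p)\le\big(\beta\,\varphi(w,\kappa u)\big)^p .$$

Powers and inequalities are taken coordinatewise.

**Lemma 4.** *The following hold for tariffs.*

1. *If $\chi$ is a $(\beta',\kappa',p')$-approximation of $\psi$, and $\psi$ is a $(\beta,\kappa,p)$-approximation of $\varphi$, then $\chi$ is a $(\beta\beta',\kappa\kappa',pp')$-approximation of $\varphi$.*
2. *If $\psi_i$ is a $(\beta_i,\kappa_i,p_i)$-approximation of $\varphi_i$ for $i=1,2$, then $\psi_1\psi_2$ is a $(\beta_1\beta_2,\max_i\kappa_i,\max_ip_i)$-approximation of $\varphi_1\varphi_2$.*

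*Proof.* The lower inequalities follow from transitivity and monotonicity. For the upper inequality in part 1, use $\kappa'u^p\le(\kappa'u)^p$ to get

$$\chi(w^{pp'},u^{pp'})\le\big(\beta'\psi(w^p,(\kappa'u)^p)\big)^{p'}\le\big(\beta\beta'\varphi(w,\kappa\kappa'u)\big)^{pp'}.$$

For part 2, note that every tariff is a $(1,\kappa,p)$-approximation of itself for all $\kappa,p\ge1$. This is because its nonzero coefficients are at least $1$, and $\sum t_j^p\le(\sum t_j)^p$ for $t_j\ge0$. By part 1 we may therefore raise both $\kappa_i$ to their maximum $\kappa$, and both $p_i$ to their maximum $p$. Then

$$\begin{aligned}\psi_1\big(\psi_2(w^p,u^p),u^p\big)&\le\psi_1\big((\beta_2\varphi_2(w,\kappa u))^p,u^p\big)\\&\le\big(\beta_1\varphi_1(\beta_2\varphi_2(w,\kappa u),\kappa u)\big)^p\le\big(\beta_1\beta_2\,(\varphi_1\varphi_2)(w,\kappa u)\big)^p.\end{aligned}$$

The last step uses monotonicity and homogeneity. ∎

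### B.2 Compression

Call an entry $v_j\ge2$ *large*. Call a tariff *thin* if $v_{\mathit{rest}},v_{\mathit{part}}\in\{0,1\}$ in all its terms. A term of a thin tariff has at most $k$ large entries.

We use the following published result. The *width* of a finite set $X$ in direction $w$ is $\max_{x\in X}\langle x,w\rangle-\min_{x\in X}\langle x,w\rangle$.

**Kernel theorem** [1, 4, 18]. *For fixed $n\ge1$ and any $0<\xi<1$, every finite nonempty $X\subset\mathbb R^n$ has a subset of size $O(\xi^{-(n-1)/2})$ whose width in every direction is at least $1-\xi$ times that of $X$.*

**Lemma 5.** *Let $\delta,\gamma,\theta\in(0,1]$. Every thin tariff $\varphi$ can be compressed to a tariff $\psi$ with the following properties.*

1. *Each coordinate of $\psi$ has $O(\delta^{-(k-1)/2}\gamma^{-1}\log(2/\theta))$ terms, whose coefficients have $O(\log(2/(\delta\gamma)))$ significant digits.*
2. *In each term of $\psi$, the entries of $v$ equal to $0$ or $1$ are the same as in some term of the same coordinate of $\varphi$.*
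3. *$\psi$ is a $((1+\theta)(1+\delta),\ 1+\gamma,\ 1)$-approximation of $\varphi$.*
4. *$\psi$ is a $(1+\theta,\ 1+\gamma,\ 1+2\delta)$-approximation of $\varphi$.*

*Proof.* We treat each coordinate $f$ of $\varphi$ separately. Put $\kappa=1+\gamma$ and $p=1+2\delta$, and let $s^*$ be the largest $s$ among the terms of $f$.

Replace each $s\neq0$ by $\hat s=\lceil\max(s,\theta s^*)\rceil_\gamma$, and let $\hat s=0$ when $s=0$. Then $s\le\hat s\le\kappa(s+\theta s^*)$, and $\hat s$ takes $O(\gamma^{-1}\log(2/\theta))$ values. Group the terms by $\hat s$ and by which entries of $v$ are $0$, $1$ or large. From a group with no large entries, keep one term.

In any other group, the large entries form a finite set $X\subset[2,\infty)^n$ with $n\le k$. Let $K$ be a kernel of $X\cup(-X)$ with $\xi=\delta/4$. Keep one term for each point of $X'=X\cap(K\cup(-K))$. In a direction $w\ge0$, the set $X\cup(-X)$ has width $2\max_X\langle x,w\rangle$, and $K$ has width at most $2\max_{X'}\langle x,w\rangle$. Since $(1-\delta/4)^{-1}\le1+\delta/3$,

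$$\max_{x\in X}\langle x,w\rangle\le(1+\delta/3)\max_{x\in X'}\langle x,w\rangle .$$

In the terms kept, replace each large entry $v_j$ by $\hat v_j=\lceil(1+\delta/3)v_j\rceil_{\delta/3}$, and let $\hat v_j=v_j$ for the other entries. The maximum of the new terms is at least $f$, and properties 1 and 2 hold.

For a large entry we have

$$\hat v_j\le(1+\delta/3)^2v_j\le(1+\delta)v_j\le2^{2\delta}v_j\le v_j^{\,p}.$$

The bounds $\hat v_j\le(1+\delta)v_j$ and $\hat v_j\le v_j^{\,p}$ also hold for the entries $0$ and $1$. Moreover $s^*\kappa u\le f(w,\kappa u)$. Every new term therefore satisfies

$$\langle\hat v,w\rangle+\hat su\le(1+\delta)\big(\langle v,w\rangle+s\kappa u\big)+\theta s^*\kappa u\le(1+\delta+\theta)f(w,\kappa u),$$

which gives property 3. Since $s$ and $s^*$ are each $0$ or at least $1$, it also satisfies

$$\langle\hat v,w^p\rangle+\hat su^p\le\sum_j(v_jw_j)^p+(s\kappa u)^p+\theta(s^*\kappa u)^p\le(1+\theta)f(w,\kappa u)^p,$$

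which gives property 4. ∎

### B.3 The Accountant

The accountant has parameters $\delta,\gamma,\theta$ and an integer $h\ge1$, which we choose in B.4.

**Pieces.** Insert a fictitious command $\mathit{part}:=\emptyset$ before each $\mathsf{next}$. Insert $\mathit{part}:=\emptyset$ and $\mathit{rest}:=\emptyset$ before each $\mathsf{open}$. The weight map of a fictitious command sets the corresponding weight to zero. By Table 1, that weight is already zero at this point, so $\varphi_\sigma$ is unchanged.

Cut the executed commands into *pieces* immediately before each $\mathsf{next}$ and each $\mathsf{open}$, after the fictitious commands. At most $N$ pieces are ever completed.

Apart from a possible $\mathsf{next}$ at its head, a piece is linear in $(w,u)$. We store it as a flag and a matrix of constant size. After each executed command, we update the matrix of the current piece and round its entries by $\lceil\cdot\rceil_\theta$. Each of these at most $N$ roundings is a $(1+\theta,1,1)$-approximation. Fictitious commands only zero a column, and need no rounding.

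**Stacks.** A *stack* receives the tariffs of consecutive stretches of the history. It compresses each on arrival and gives it level $0$. Whenever its two most recent tariffs have the same level, it replaces them by the compression of their composite, at the next level.

After $n\ge1$ arrivals, a stack holds at most $1+\log n$ tariffs. It has performed fewer than $2n$ compressions, nested to depth at most $1+\log n$.

**Bookkeeping.** A *loop* runs from one $\mathsf{open}$, or the start of the program, up to the next $\mathsf{open}$. The accountant keeps two stacks.

- The *inner* stack serves the current loop. Whenever $h$ further pieces of this loop that begin with $\mathsf{next}$ have been completed, they are composed and moved to the inner stack.
- The *outer* stack is updated when an $\mathsf{open}$ arrives and completes the current piece. Suppose at least $h$ pieces have been completed since the outer stack last received a tariff (or since the start). Then all completed history outside it, including the contents of the inner stack, is composed in order and moved to it. Otherwise the inner stack is still empty, and the pieces are kept as they are.

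At most $2h+1$ pieces are held outside the stacks. Over the whole run, each of the two stacks has at most $N/h$ arrivals. There are therefore at most $4N/h$ compressions, nested to depth at most

$$D=2(1+\lceil\log N\rceil).$$

**Only thin tariffs are compressed.** Every stretch in the outer stack ends by emptying both cursor variables. So $v_{\mathit{rest}}=v_{\mathit{part}}=0$ in all its terms.

Every stretch in the inner stack ends with $\mathit{part}$ emptied, so $v_{\mathit{part}}=0$. Such a stretch contains no $\mathsf{open}$. By Table 1, each of its commands has the following property: $v_{\mathit{rest}}\in\{0,1\}$ in the terms of coordinate $\mathit{rest}$, and $v_{\mathit{rest}}=0$ in the terms of all other coordinates. This property is preserved by composition.

Rounding and compression preserve all these facts, because they leave the entries $0$ and $1$ unchanged.

**Decisions.** When a query arrives, the accountant composes everything it has stored, in order, with the exact map of the query. Call the result $\psi$. It answers exactly when

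$$E=\psi(0,1)_1\le2^L .$$

A refused query leaves the state unchanged.

### B.4 Correctness and Memory

Let $\sigma$ be the executed commands followed by the pending query, and let $P$ be its price. Put $\eta=(\ln\alpha)/3$, so that $1/5<\eta\le L$. Choose $\theta=1/(50N)$ and $\gamma=1/(5D)$.

By Lemma 4, $\psi$ is a $(\beta,\kappa,p)$-approximation of $\varphi_\sigma$. Here $\beta$ is the product of the factors from all roundings and compressions, while $\kappa$ and $p$ grow only with the depth of nesting. In particular $\kappa\le(1+\gamma)^D\le e^\eta$. There are at most $5N$ factors $1+\theta$ in $\beta$, and together they contribute at most $e^{1/10}\le e^{\eta/2}$. We give two choices of $h$ and $\delta$.

**Case 1: the bound in terms of $N$.** Let

$$h=\big\lceil(N/\lambda)^{\frac{k-1}{k+1}}\big\rceil,\qquad\delta=\min\{1,\ \eta h/(8N)\},$$

and use property 3 of Lemma 5. Then $p=1$ and $\beta\le e^{\eta/2}(1+\delta)^{4N/h}\le e^\eta$. Also $1/\delta=O(1+(N/\lambda)^{2/(k+1)})$. So both $h$ and $\delta^{-(k-1)/2}$ are $O(1+(N/\lambda)^{(k-1)/(k+1)})$.

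**Case 2: the bound in terms of $L$.** Let $h=1$ and $\delta=\eta/(4DL)$, and use property 4. Then $\beta\le e^{\eta/2}$ and

$$p\le(1+2\delta)^D\le e^{\eta/(2L)}\le1+\eta/L .$$

Here $\delta^{-(k-1)/2}=O\big((L\log N/\lambda)^{(k-1)/2}\big)$.

**Soundness and overcharge.** In both cases, taking $w=0$ and $u=1$ gives

$$P\le E\le(\beta\kappa P)^p\le(e^{2\eta}P)^p,\qquad1\le p\le1+\eta/L .$$

Since $P\le E$, the accountant is sound by Lemma 1. If $P\le2^L/\alpha=2^Le^{-3\eta}$, then

$$E\le(2^Le^{-\eta})^p\le2^{L+\eta}e^{-\eta}\le2^L,$$

so the query is answered. The overcharge is thus at most $\alpha$.

**Memory.** Each command multiplies $\max(\|w\|_\infty,u)$ by at most $1+2^L$. Property 3 of Lemma 5 holds in both cases, so every stored tariff exceeds the exact one by a factor of at most $2^{O(N)}$. All nonzero stored coefficients therefore lie in $[1,2^{O(NL)}]$. They have $O(\log(NL))$ significant digits, so each takes $O(\log(NL))$ bits in floating-point form.

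The two stacks hold $O(\log N)$ tariffs, each with $O(\delta^{-(k-1)/2}\log^2N)$ terms. There are $O(h)$ further pieces, and the counters take $O(\log N)$ bits. The total is

$$O\big((h+\delta^{-(k-1)/2})\log^4(NL)\big)$$

bits. Taking the better of the two cases proves the theorem. ∎
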